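\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KG}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\AN}{A_{\mathrm N}}
\newcommand{\AF}{A_{\mathrm F}}
\newcommand{\fn}[1]{\|#1\|_{\mathbf F}}
\DeclareMathOperator{\Pj}{Proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Online Graph Inference from Matrix-valued Time Series at the Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

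\begin{document}
\maketitle

\begin{abstract}
A network of $N$ sensors records $F$ features over $t$ time steps, following a Kronecker-sum auto-regression with an unknown trend of period $M$. Jiang, Bigot and Maabout proved a central limit theorem for the sensor graph of this model. It keeps the dimensions fixed, and its estimator does not exist before time $NF$. We construct an estimator, from auto-covariances updated online, whose edge weights are asymptotically normal at rate $\sqrt{tF}$ as soon as
\[
t\gg N/F+F/N+M+\log^3(NF).
\]
No sparsity is assumed, the noise covariance is unknown and unstructured, and only fourth moments are used. A Berry--Esseen bound, a Wald test and a guarantee of graph recovery are derived. Conversely, no estimator satisfies this limit theorem uniformly unless $t\gg N/F+F/N+M$. The condition is thus necessary and sufficient, with no logarithmic factor, whenever $N/F+F/N+M\gtrsim\log^3(NF)$.
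\end{abstract}

\section{Introduction}

Graphs learned from sensor recordings are used to summarize dependence in climate, financial and neural data. Before an edge of such a graph is interpreted, one needs to know whether it can be told apart from noise. This is hardest early in a data stream, when there are many more scalar series than time points.

\citet{JBM} consider sensors which each record several features, so that an observation is a matrix $X_\tau\in\R^{N\times F}$. Once a periodic trend is removed, their model reads
\begin{equation}\label{eq:intro}
X_\tau=D\circ X_{\tau-1}+\AN X_{\tau-1}+X_{\tau-1}\AF^\top+Z_\tau ,
\end{equation}
where $\circ$ is the entrywise product, $\AN$ is the sensor graph and $\AF$ is the feature graph. Their main theorem (Theorem 3.4, extended to trends by Proposition 4.1) is a central limit theorem (CLT) for $\AN$, which yields a Wald test for edges. The estimator projects the unrestricted ordinary least squares (OLS) estimator on the model. It therefore inverts an $NF\times NF$ sample covariance, and the CLT is proved for fixed $N$, $F$ and period. For shorter series they propose a Lasso, without a limit distribution. The present work determines how many samples the CLT requires. Two lines of work bear on this question.

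The first line concerns structured auto-regressions. Least squares theory in fixed dimension is given by \citet{CXY} for the bilinear matrix model and by \citet{Zhang} for the additive one. In growing dimension, \citet{ZC} bound the error of least squares under linear restrictions, and \citet{GRC} bound the error of a penalized estimator in the additive model with sparse and low-rank coefficients. \citet{VLV} estimate a dense symmetric coefficient entrywise from logarithmically many samples, when the noise is Gaussian and isotropic. These three results are error bounds rather than limit laws. Limit laws in high dimension are available for debiased Lasso procedures, which require sparsity \citep{ZR,DJM}.

The second line removes bias in regressions with many dense coefficients. \citet{MS} show that feedback from errors to future regressors can make the bias of OLS dominant, and they correct it for a scalar response with feedback over finitely many periods. For independent data, bias can be removed to high order by U-statistics \citep{RLTV,LMNR,KV}; see \citet{LLGL} for recent developments. The work closest to ours in method is \citet{CK}. Under fourth moments, it gives asymptotic normality of regression coefficients in dimension $d$ when $d\log^2 n=o(n)$, and it uses random permutations for computation. It needs independent observations and a pilot estimator.

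We apply the U-statistic principle of the second line to Model \eqref{eq:intro}. The stream is dealt into logarithmically many interleaved blocks. One gradient step is taken per block, and the outcome is averaged over all orders of the blocks. The contributions are the following.
\begin{itemize}
\item The CLT holds when $t\gg N/F+F/N+M+\log^3(NF)$ (Theorem \ref{thm:clt}). For a fixed period and $N=F^2$, this asks for $t\gg F$, while the projected OLS estimator needs $t\ge F^3$ to exist. For $N=F$, it asks for $t\gg\log^3N$, against $t\ge N^2$.
\item A weighted version attains the variance of generalized least squares whenever a consistent estimate of the noise covariance is available (Proposition \ref{prop:eff}). In the setting of \citet{JBM} such an estimate exists, and the variance is never larger than theirs.
\item Each of the terms $N/F$, $F/N$ and $M$ is necessary, for every estimator (Theorem \ref{thm:lower}).
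\end{itemize}
The step that avoids a multiplicative logarithm is a comparison of the U-statistics with powers of one Gaussian operator. The norm of this operator depends on the shape of the data matrix, and only logarithmically on its size.

\paragraph*{Outlines}
Section \ref{sec:model} states the model. Section \ref{sec:online} builds the estimators and gives their limit laws, and Section \ref{sec:lower} gives the converse. The proofs are in the appendices, and Table \ref{tbl} lists the notations.

\begin{table}[ht]
\centering
\begin{tabular}{lp{0.72\textwidth}}
$\langle B,B'\rangle$, $\fn{B}$ & Frobenius inner product $\tr(B^\top B')$ and its norm.\\
$\|\cdot\|$ & Operator norm (Euclidean norm for a vector).\\
$E_{ij}$ & The $N\times N$ matrix $e_ie_j^\top+e_je_i^\top$, for $i<j$.\\
$\Phi$ & Standard normal distribution function.\\
$a\gg b$ & $b/a\to0$.\\
$C$ & A constant depending only on $\rho,\kappa$ of Assumption \ref{ass}. It may change from line to line.\\
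$C_0$ & A fixed constant depending only on $\rho,\kappa$, chosen large enough with respect to the constants $C$.
\end{tabular}
\caption{\textit{Notations.}}\label{tbl}
\end{table}

\section{Kronecker-sum AR(1) Models with Periodic Trends}\label{sec:model}

Let $N\ge2$, $F\ge1$ and $d=NF$. Let $\KG$ be the linear space of $d\times d$ matrices
\[
A=A_{\mathrm D}+\AF\otimes I_N+I_F\otimes\AN,
\]
where $A_{\mathrm D}$ is diagonal and $\AF,\AN$ are symmetric with zero diagonal. The vectorized observations $x_0,\dots,x_t$ follow
\begin{equation}\label{eq:model}
x_\tau=\mu_\tau+y_\tau,\qquad y_\tau=Ay_{\tau-1}+z_\tau=\sum_{i\ge0}A^iz_{\tau-i},\qquad \mu_{\tau+M}=\mu_\tau .
\end{equation}
The period $M\ge1$ is known. The trend is unknown and otherwise arbitrary.

\begin{assump}\label{ass}
For some $\rho\in(0,1)$ and $\kappa>1$:
\begin{enumerate}
\item $A\in\KG$ and $\|A\|\le\rho$;
\item the $z_\tau$ are independent and centered, with a common covariance $\Sigma$ such that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$;
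\item $\Var(z_\tau^\top Bz_\tau)\le2\kappa^2\fn B^2$ for all $\tau$ and all $B\in\R^{d\times d}$.
\end{enumerate}
\end{assump}

For Gaussian noise, item 3 follows from item 2. After enlarging $\kappa$, it also holds when $\Sigma^{-1/2}z_\tau$ has independent coordinates with bounded fourth moments. In fixed dimension it only says that fourth moments are bounded, so the setting of \citet{JBM} is included.

The covariance $\Gamma=\sum_{i\ge0}A^i\Sigma A^i$ of $y_\tau$ has its spectrum in $[\kappa^{-1},\kappa/(1-\rho^2)]$. Edge weights are linear forms of $A$:
\[
[\AN]_{ij}=\langle U_{ij},A\rangle,\qquad U_{ij}=\frac1{2F}I_F\otimes E_{ij},\qquad \fn{U_{ij}}^2=\frac1{2F}.
\]
In this notation, the CLT of \citet{JBM} states that in fixed dimension the projected OLS estimator of $\langle U,A\rangle$, $U\in\KG$, is asymptotically normal with variance $v_0(U)/t$, where
\[
v_0(U)=\tr(U^\top\Sigma U\Gamma^{-1}).
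\]

The sample size will be compared with
\[
q=\frac{\dim\KG}{d}=1+\frac{N-1}{2F}+\frac{F-1}{2N},\qquad
\frac12\Big(\frac NF+\frac FN\Big)\le q\le\frac NF+\frac FN .
\]
The ratio $(q+M)/t$ is the number of parameters in $A$ and in the trend, divided by the number $td$ of scalar responses.

\section{Online Graph Inference}\label{sec:online}

\subsection{Projection and Gram Operators of $\KG$}\label{sec:gram}

Let $\Pj$ be the orthogonal projection on $\KG$, which is explicit \citep[Proposition 3.2]{JBM}. For $S\in\R^{d\times d}$, define an operator on $\KG$ by
\[
\HH_S(B)=\Pj(BS),
\]
and put $\HH=\HH_\Gamma$. If $S$ is symmetric, then $\HH_S$ is self-adjoint and its spectrum lies between the extreme eigenvalues of $S$. The upper bounds rest on the following two facts.

\begin{prop}\label{prop:width}
(a) For an orthonormal basis $(B_k)$ of $\KG$, $\sum_kB_kB_k^\top=qI_d$.

(b) If $W\in\R^{d\times d}$ has independent $\mathcal N(0,1)$ entries, then for all $k\ge1$,
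\[
\E\|\HH_W\|^{2k}\le\{C(q+\log d+k)\}^k .
\]
\end{prop}

Thus $W$, whose norm is of order $\sqrt{NF}$, acts on $\KG$ with a norm of order at most $\sqrt{q+\log d}$.

\subsection{Approach 1: Order-averaged Estimators and Wald Test}\label{sec:app1}

Fix the horizon $t$, a step size $\eta$ and a number of blocks $K$. Let $L$ be the smallest multiple of $M$ with $L\ge\sqrt{tK^3}$, and set
\[
g=K^2,\qquad \ell=\lfloor L/K\rfloor-g,\qquad p=\lfloor t/L\rfloor .
\]
Time is cut into $p$ cycles of length $L$. Each cycle contains $K$ arcs
\[
I_b=\{(b-1)(\ell+g)+g+1,\dots,b(\ell+g)\},\qquad b=1,\dots,K,
\]
each preceded by a gap of length $g$. Block $b$ consists of the $b$-th arc of every cycle. With $\bar x_i=p^{-1}\sum_{j<p}x_{i+jL}$, its auto-covariances at lags $h=0,1$ are
\begin{equation}\label{eq:gam}
\widehat\Gamma_b(h)=\frac1{\ell(p-1)}\sum_{i\in I_b}\sum_{j=0}^{p-1}
(x_{i-1+h+jL}-\bar x_{i-1+h})(x_{i-1+jL}-\bar x_{i-1})^\top .
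\end{equation}
These are the seasonally centered statistics of \citet[Section 4]{JBM}, restricted to a block and computed with period $L$. As there, each new sample causes a rank-one update of the sums, and only the sums, the running means and the last sample are stored. The longer period suppresses the bias that centering creates in dynamic models \citep{Nickell}.

For $J\subset\{1,\dots,K\}$, define recursively $\widehat A_\emptyset=0$ and
\begin{equation}\label{eq:est}
\widehat A_J=\frac1{|J|}\sum_{b\in J}\Big[\widehat A_{J\setminus b}
+\eta\Pj\big(\widehat\Gamma_b(1)-\widehat A_{J\setminus b}\,\widehat\Gamma_b(0)\big)\Big].
\end{equation}
The bracket is a gradient step for the least squares loss of block $b$. Since this step is affine, $\widehat A_J$ is the average, over all orderings of $J$, of one pass of gradient descent. The proposed estimator is $\widehat A=\widehat A_{\{1,\dots,K\}}$.

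The tuning conditions are
\begin{equation}\label{eq:tune}
\begin{gathered}
0<\eta\le\frac1{C_0},\qquad K\ge3K_0,\quad\text{where } K_0=\Big\lceil\frac{C_0}{\eta}\log(td)\Big\rceil,\\
\delta:=\frac{q+M}{t}+\sqrt{\frac{K^3}{t}}\le\frac1{C_0}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:clt}
Suppose that Assumption \ref{ass} and \eqref{eq:tune} hold. For $U\in\KG\setminus\{0\}$, put $V=\HH^{-1}U$ and $v(U)=\tr(V^\top\Sigma V\Gamma)$. Then $C^{-1}\le v(U)/\fn U^2\le C$, and
\begin{gather}
\sup_{x\in\R}\Big|\PP\Big(\frac{\sqrt t\,\langle U,\widehat A-A\rangle}{\sqrt{v(U)}}\le x\Big)-\Phi(x)\Big|\le C\delta^{1/3},\label{eq:be}\\
\PP\big(\sqrt t\,|\langle U,\widehat A-A\rangle|>x\fn U\big)\le \frac C{x^{2}}+\frac C{td},\qquad x>0.\label{eq:tail}
\end{gather}
In particular, take $\eta=1/C_0$ and $K=3K_0$. Then every edge weight is asymptotically normal at rate $\sqrt{tF}$, uniformly over the model, as soon as
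\begin{equation}\label{eq:cond}
t\gg\frac NF+\frac FN+M+\log^3(NF).
\end{equation}
\end{theorem}

The proof, given in Appendix \ref{app:main}, can be summarized as follows. A pass uses each block once, and the blocks are almost independent, so a pass is almost unbiased. Its variance may be large, because a block may hold fewer than $q$ samples. Averaging over the orders repairs this: the term of degree $k$ in the error then has variance at most $t^{-1}(C\delta)^{k-1}$ for $k\ge2$, and only the linear term remains.

A Wald test needs no estimate of $\Sigma$ or $\Gamma^{-1}$, since \eqref{eq:est} already computes the estimators that omit one block. Let $\alpha\in\R^P$ collect $[\AN]_{ij}$ over $P$ given distinct pairs $i<j$. Let $\widehat\alpha$ and $\widehat\alpha_{-b}$ be the corresponding entries of $\widehat A$ and $\widehat A_{\{1,\dots,K\}\setminus b}$, and let $\bar\alpha$ be the mean of the $\widehat\alpha_{-b}$. The jackknife covariance is
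\[
\widehat\Sigma_W=t\,\frac{K-1}K\sum_{b=1}^K(\widehat\alpha_{-b}-\bar\alpha)(\widehat\alpha_{-b}-\bar\alpha)^\top .
\]

\begin{corollary}\label{cor:wald}
Under the conditions of Theorem \ref{thm:clt}, if $P$ is fixed and $\delta\to0$, then
\[
t\,(\widehat\alpha-\alpha)^\top\widehat\Sigma_W^{-1}(\widehat\alpha-\alpha)\xrightarrow{d}\chi^2(P).
\]
\end{corollary}

All edges can be controlled at once by the usual median device, at a logarithmic price.

\begin{corollary}\label{cor:rec}
Under the conditions of Theorem \ref{thm:clt}, let $K=RK_0$ with $R\ge24\log N$ odd, and assume $t\ge C_0Rq$. Split the blocks into $R$ groups $J$ of size $K_0$, and let $\widehat a_{ij}$ be the median of the $R$ numbers $\langle U_{ij},\widehat A_J\rangle$. With probability at least $1-1/N-C/(td)$,
\[
\max_{i<j}\big|\widehat a_{ij}-[\AN]_{ij}\big|\le C\sqrt{R/(tF)} .
\]
Thresholding at this level recovers the graph if every edge weight exceeds twice the level in absolute value.
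\end{corollary}

\begin{remark}\label{rem:tune}
If $\rho$ and $\kappa$ are unknown, one may take $\eta=1/\log t$ and $K=3\lceil\eta^{-2}\log(td)\rceil$. The conditions on $\eta$ and $K$ then hold for all large $t$, and only the logarithmic term of \eqref{eq:cond} changes.
\end{remark}

\begin{remark}\label{rem:cost}
Recursion \eqref{eq:est} takes $K2^{K-1}$ gradient steps. For $\eta=1/C_0$ and $K=3K_0$ this is polynomial in $td$, with a degree depending on $\rho$ and $\kappa$. If $\delta\to0$ and moreover $t\ge Kq$, the average over $K^2$ independent uniform orderings has the same limit law, and takes only $K^3$ steps.
\end{remark}

\subsection{Approach 2: Weighted Correction and Efficient Variance}\label{sec:app2}

Let $V_*\in\KG$ solve $\Pj(\Sigma^{-1}V_*\Gamma)=U$, and put $v_*(U)=\langle U,V_*\rangle$. This is the variance of restricted generalized least squares in fixed dimension \citep[Section 5.2]{Lut}. It equals $v(U)$ when $\Sigma$ is a multiple of the identity. For other $\Sigma$, it is reached by a cross-fitted Newton step in the manner of \citet{Schick}.

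Let $\Omega\succeq0$ be a weight matrix which is either deterministic or computed from observations up to time $0$. Take $K$ divisible by $3$, and split the blocks into equal groups $J_1,J_2,J_3$, indexed modulo $3$. Let $\overline\Gamma_r(h)$ be the mean of $\widehat\Gamma_b(h)$ over $b\in J_r$. With $\GG_r(B)=\Pj(\Omega B\overline\Gamma_r(0))$ and $\lambda=(q/t)^{1/4}$, define
\[
\widehat A^*=\frac13\sum_{r=1}^3\Big[\widehat A_{J_{r+1}}+(\GG_{r+2}+\lambda)^{-1}
\Pj\Big(\Omega\big\{\overline\Gamma_r(1)-\widehat A_{J_{r+1}}\overline\Gamma_r(0)\big\}\Big)\Big].
\]

\begin{prop}\label{prop:eff}
Under the conditions of Theorem \ref{thm:clt}, suppose that $\delta\to0$ and $\|\Omega-\Sigma^{-1}\|\to0$ in probability. Then, for every sequence $U\in\KG\setminus\{0\}$,
\[
\frac{\sqrt t\,\langle U,\widehat A^*-A\rangle}{\sqrt{v_*(U)}}\xrightarrow{d}\mathcal N(0,1),
\qquad v_*(U)\le\min\{v_0(U),v(U)\}.
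\]
\end{prop}

For fixed $N,F,M$, the inverse of the residual covariance of \citet{JBM} on a preliminary stretch of $\lfloor\sqrt t\rfloor$ samples is a valid $\Omega$. Setting this stretch aside does not affect the limit. Hence nothing is lost in the regime of the original theorem.

\section{Necessity of the Sample Size Condition}\label{sec:lower}

Fix $\rho\in(0,1)$ and $\kappa>1$. Let $\mathcal P$ be the set of laws \eqref{eq:model} with Gaussian noise that satisfy Assumption \ref{ass}. Let $N,F,M$ depend on $t\to\infty$, and let $\widehat a$ be any estimator of $a=[\AN]_{12}$ from $x_0,\dots,x_t$, online or not.

\begin{theorem}\label{thm:lower}
(i) Let $w$ be any one of $v(U_{12})$, $v_*(U_{12})$ and $v_0(U_{12})$. If
\[
\sup_{\PP\in\mathcal P}\ \sup_{x\in\R}\big|\PP\big(\sqrt t(\widehat a-a)\le x\sqrt w\big)-\Phi(x)\big|\to0,
\]
then $(q+M)/t\to0$.

(ii) There is an absolute constant $c>0$ such that, if $q/t\to\infty$, then for every $x>0$,
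\[
\liminf_{t\to\infty}\ \sup_{\PP\in\mathcal P}\PP\big(\sqrt{tF}\,|\widehat a-a|\ge x\big)\ge c .
\]
\end{theorem}

When $q+M\gtrsim\log^3d$, Theorems \ref{thm:clt} and \ref{thm:lower} show that the CLT is attainable if and only if the number of scalar observations dominates the number of parameters in $A$ and the trend. Part (ii) shows that far below $t=q$ even the rate in \eqref{eq:tail} is lost.

The proof hides a change of the edge in the product of two undetectable perturbations, one of the coefficient and one of the covariance. This device is known in linear regression \citep{CG}. Here it has to respect the structure of $\KG$ and remain hidden at every lag. The term $F/N$ comes from a feature graph which is a random matching.

\section{Conclusion}

The CLT and the Wald test for Kronecker-sum auto-regressions have been extended from fixed dimension to series which may be much shorter than $NF$. The required length is set by the aspect ratio of the data matrix and by the period of the trend.

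Some questions are left open. The additive term $\log^3(NF)$ is not shown to be necessary, so a gap remains for nearly square matrices with a short period. The Wald test covers a fixed number of edges. Lastly, the fast computation of Remark \ref{rem:cost} is only justified for $t\gtrsim q\log(td)$. Closer to the threshold, the cost is polynomial but may be high.

\appendix

\section{Proof of Proposition \ref{prop:width}}

(a) The sum does not depend on the basis. Take the diagonal units and the matrices $I_F\otimes E_{ij}/\sqrt{2F}$, together with their analogues for features. The three families contribute $I_d$, $\frac{N-1}{2F}I_d$ and $\frac{F-1}{2N}I_d$.

(b) Two standard facts are used \citep[Chapters 5 and 7]{Ver}. An $m\times m'$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt{m'}$. A $1$-Lipschitz function of a standard Gaussian vector is sub-Gaussian around its mean, with an absolute constant.

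We have $\|\HH_W\|=\sup\langle B^\top B',W\rangle$ over $B,B'\in\KG$ of unit Frobenius norm. The space $\KG$ is the orthogonal sum of its diagonal, feature and sensor parts. It suffices to bound the supremum when $B$ and $B'$ each lie in one part. Their order is irrelevant, since $W^\top$ has the law of $W$. Index coordinates by pairs $(i,f)$. A unit element of the sensor part is $I_F\otimes B_0$ with $\fn{B_0}=F^{-1/2}$, and one of the feature part is $B_0\otimes I_N$ with $\fn{B_0}=N^{-1/2}$.
\begin{itemize}
\item \emph{Diagonal and diagonal.} The supremum is the largest absolute diagonal entry of $W$. Its mean is at most $\sqrt{2\log(2d)}$.
\item \emph{Sensor and sensor.} It is at most $F^{-1}\|\sum_fW^{ff}\|$, where the $W^{ff}$ are the $N\times N$ diagonal blocks. Its mean is at most $2\sqrt{N/F}$.
\item \emph{Feature and sensor.} The quantity $\langle B_0\otimes B_0',W\rangle$ is a bilinear form in $(B_0,B'_0)$ with an $F^2\times N^2$ standard Gaussian matrix. The mean of the supremum is at most $(N+F)/\sqrt{NF}$.
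\item \emph{Diagonal and sensor.} Let $W^{(i)}=(W_{(i,f),(j,f)})_{f,j}\in\R^{F\times N}$. The form is $\sum_i\beta_i^\top W^{(i)}\beta'_i$, where $\beta_i$ lists the diagonal entries of $B$ at sensor $i$ and $\beta_i'$ is row $i$ of $B_0'$. By Cauchy--Schwarz it is at most $F^{-1/2}\max_i\|W^{(i)}\|$. This has mean at most $F^{-1/2}(\sqrt N+\sqrt F+C\sqrt{\log N})$.
\end{itemize}
The other two cases follow by exchanging $N$ and $F$. Hence $\E\|\HH_W\|\le C\sqrt{q+\log d}$. As $W\mapsto\|\HH_W\|$ is $1$-Lipschitz, the moment bound follows. \hfill$\blacksquare$

\section{Proof of Results in Section \ref{sec:app1}}\label{app:main}

\subsection{Reduction to Independent Blocks}

Put $n=K\ell(p-1)$. Since $L/t\le\delta$ and $K^3/L\le\delta$, we have $K\ell\ge L(1-2\delta)$ and $p-1\ge(t/L)(1-2\delta)$. Thus
\begin{equation}\label{eq:n}
(1-4\delta)t\le n\le t,\qquad\text{and also}\qquad (q+K)/t\le\delta .
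\end{equation}
Let $\Pi_b$ be the orthogonal projection of $\R^t$ which, for each $i\in I_b$, centers the coordinates $i,i+L,\dots,i+(p-1)L$, and which sets all other coordinates to zero. The $\Pi_b$ have orthogonal ranges and rank $n/K$. Let $Y=(y_0,\dots,y_{t-1})$ and $Z=(z_1,\dots,z_t)$. Since $M$ divides $L$, the trend cancels in \eqref{eq:gam}, and
\[
S_b:=\widehat\Gamma_b(0)=\frac KnY\Pi_bY^\top,\qquad
G_b:=\widehat\Gamma_b(1)-A\widehat\Gamma_b(0)=\frac KnZ\Pi_bY^\top .
\]
The error $\Delta_J=\widehat A_J-A$ is the average, over the orderings of $J$, of the iteration
\begin{equation}\label{eq:err}
\Delta\mapsto\Delta+\eta\Pj(G_b-\Delta S_b),\qquad\text{started at }-A .
\end{equation}
Let $\tilde y_\tau=\sum_{i<g}A^iz_{\tau-i}$. Its covariance $\tilde\Gamma$ satisfies $\kappa^{-1}I\preceq\tilde\Gamma\preceq\Gamma$ and $\|\Gamma-\tilde\Gamma\|\le C\rho^{2g}$. Define $\tilde Y,\tilde S_b,\tilde G_b,\tilde\Delta_J$ by replacing $y$ with $\tilde y$ in the right-hand expressions for $S_b,G_b$ and then in \eqref{eq:err}.

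\begin{lemma}\label{lem:var}
For deterministic $B\in\R^{d\times d}$ and $R\in\R^{t\times t}$,
\begin{equation}\label{eq:qf}
\Var\langle B,\tilde YR\tilde Y^\top\rangle+\Var\langle B,ZR\tilde Y^\top\rangle\le C\fn R^2\fn B^2 .
\end{equation}
The vectors $\xi_b=(\tilde S_b-\tilde\Gamma,\tilde G_b)\in\R^{2d^2}$ are independent, centered, and functions of $z_1,\dots,z_t$. They satisfy
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\xi_b)\preceq \frac{CK}t I,\qquad
\E\fn{\Pj(B(\tilde S_b-\tilde\Gamma))}^2\le\frac{CKq}t\fn B^2 .
\end{equation}
\end{lemma}

\textit{Proof.} A quadratic form $\sum_{s,s'}z_s^\top Q_{ss'}z_{s'}$ is the sum of the uncorrelated terms $z_s^\top Q_{ss}z_s$ and $z_s^\top(Q_{ss'}+Q_{s's}^\top)z_{s'}$, $s<s'$. By Assumption \ref{ass}, its variance is at most $2\kappa^2\fn Q^2$. Both $\tilde Y$ and $Z$ are images of $(z_{1-g},\dots,z_t)$ under linear maps of norm at most $(1-\rho)^{-1}$, and $\fn{R\otimes B}=\fn R\fn B$. This proves \eqref{eq:qf}.

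For $i\in I_b$, the pair $(\tilde y_{i-1+jL},z_{i+jL})$ involves only the noise in the $b$-th arc of cycle $j$ and in the gap before it. These windows are disjoint over $(b,j)$, which gives independence of the blocks. Independence across cycles also makes the sample covariances with divisor $p-1$ unbiased, so $\E\tilde S_b=\tilde\Gamma$ and $\E\tilde G_b=0$. The first bound in \eqref{eq:cov} follows from \eqref{eq:qf} with $R=K\Pi_b/n$. The left side of the second is $\sum_k\Var\langle B^\top B_k,\tilde S_b\rangle$, and $\sum_k\fn{B^\top B_k}^2=q\fn B^2$ by Proposition \ref{prop:width}(a). \hfill$\blacksquare$

\begin{lemma}\label{lem:trunc}
Let $\Lambda=(td)^2$. Outside an event of probability $C/(td)$, the following holds for all $b$ and $J$. The matrices $S_b,G_b,\tilde S_b,\tilde G_b$ have Frobenius norm at most $\Lambda$, and $S_b-\tilde S_b$, $G_b-\tilde G_b$ have norm at most $\Lambda\rho^g$. Moreover,
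\[
\fn{\Delta_J}+\fn{\tilde\Delta_J}\le(td)^{CK},\qquad
\fn{\Delta_J-\tilde\Delta_J}\le(td)^{CK}\rho^g\le(td)^{-2}.
\]
\end{lemma}

\textit{Proof.} The vectors $y_\tau,\tilde y_\tau,z_\tau$ have mean squared norm at most $Cd$, and $\E\|y_\tau-\tilde y_\tau\|^2\le Cd\rho^{2g}$. Only $\ell p\le2n/K$ columns enter a block. By Cauchy--Schwarz, the four matrices have mean norm at most $Cd$, and the two differences at most $Cd\rho^g$. Markov's inequality and a union bound over $K\le t$ blocks give the event.

Fix an ordering. Since $\fn A\le\sqrt d$, induction shows that after $j$ steps of \eqref{eq:err} both iterates satisfy $1+\fn\Delta\le(1+\Lambda)^{j+1}$. Their distance $d_j$ then obeys $d_j\le(1+\Lambda)d_{j-1}+(1+\Lambda)^{j+1}\rho^g$, so $d_j\le j(1+\Lambda)^{j+1}\rho^g$. Average over the orderings. The last inequality holds because $g=K^2$ and $K\ge C_0\log(td)$. \hfill$\blacksquare$

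\begin{lemma}\label{lem:lin}
Let $Q\in\R^{d\times d}$ be deterministic with $\fn Q=1$. Then
\[
\frac{\sqrt t}K\sum_{b=1}^K\langle Q,\tilde G_b\rangle=\mathcal M+r,\qquad \E r^2\le C\delta,
\]
where $\mathcal M$ is within Kolmogorov distance $Ct^{-1/5}$ of $\mathcal N(0,\tr(Q^\top\Sigma Q\Gamma))$.
\end{lemma}

\textit{Proof.} Let $\mathcal M=t^{-1/2}\sum_{\tau=1}^tz_\tau^\top Q\tilde y_{\tau-1}$ and $\Pi=\sum_b\Pi_b$. Then $r=\sqrt t\langle Q,Z(\Pi/n-I/t)\tilde Y^\top\rangle$ is centered, and $\fn{\Pi/n-I/t}^2=1/n-1/t$. Now \eqref{eq:qf} and \eqref{eq:n} give $\E r^2\le C\delta$.

We use the theorem of \citet{HB}. If martingale differences $u_\tau$ have total variance one, then the Kolmogorov distance from their sum to $\mathcal N(0,1)$ is at most an absolute constant times
\[
\Big(\sum_\tau\E u_\tau^4+\Var\sum_\tau\E(u_\tau^2\mid\mathcal F_{\tau-1})\Big)^{1/5}.
\]
Assumption \ref{ass} gives $\E(z_\tau^\top w)^4\le3\kappa^2\|w\|^4$, and \eqref{eq:qf} gives $\E\|Q\tilde y_{\tau-1}\|^4\le C$. So the martingale differences $z_\tau^\top Q\tilde y_{\tau-1}$ have bounded fourth moments. Their mean conditional variance is $t^{-1}\langle Q^\top\Sigma Q,\tilde Y\tilde Y^\top\rangle$. It has variance at most $C/t$ by \eqref{eq:qf}, and expectation $\tr(Q^\top\Sigma Q\tilde\Gamma)\ge\kappa^{-2}$. Replacing $\tilde\Gamma$ with $\Gamma$ changes this by at most $C\rho^{2g}\le C/t$. \hfill$\blacksquare$

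\subsection{The Higher-order Terms}

\begin{lemma}\label{lem:key}
Let $K_0\le m\le K$, $\sigma^2=K/(mt)$ and $\epsilon=\sigma^2(q+m)$, and assume $\epsilon\le3/C_0$. Let $U\in\KG$ with $\fn U=1$, and $V=\HH^{-1}U$. There are pairwise orthogonal random variables $c_\cS$, indexed by the sets $\cS\subset\{1,\dots,K\}$ with $|\cS|\le m$, such that for every $J$ of size $m$,
\begin{equation}\label{eq:dec}
\langle U,\tilde\Delta_J\rangle=\frac1m\sum_{b\in J}\langle V,\tilde G_b\rangle+\sum_{\cS\subset J}c_\cS,
\end{equation}
and, for $|\cS|=k$,
\begin{equation}\label{eq:cs}
\binom mk\E c_\cS^2\le\sigma^2(C\epsilon)^{\max(k-1,1)} .
\end{equation}
In particular, the last sum in \eqref{eq:dec} has second moment at most $C\sigma^2\epsilon$, and $\E\langle U,\tilde\Delta_J\rangle^2\le C\sigma^2$.
\end{lemma}

\textit{Proof.} \emph{Step 1: Hoeffding decomposition.} By \eqref{eq:err}, $\langle U,\tilde\Delta_J\rangle=\Psi(\xi_b,b\in J)$, where $\Psi$ is a function on $(\R^{2d^2})^m$ which does not depend on $J$. It is symmetric, and affine in each argument. Therefore
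\[
\Psi(\xi_b,b\in J)=\sum_{\cS\subset J}\binom m{|\cS|}^{-1}\phi_{|\cS|}(\xi_b,b\in\cS),
\]
where $\phi_k$ is a symmetric $k$-linear form. Let $c_\cS$ be the summand, minus $m^{-1}\langle V,\tilde G_b\rangle$ when $\cS=\{b\}$. The $c_\cS$ are multilinear in independent centered vectors, hence orthogonal.

\emph{Step 2: comparison with one Gaussian vector.} By \eqref{eq:cov}, $\operatorname{Cov}(\xi_b)\preceq ms^2I$ with $s^2=C\sigma^2$. Let $\zeta\sim\mathcal N(0,s^2I)$. For a symmetric $k$-linear form $\phi$, let $|\phi|$ be the Euclidean norm of its coefficient tensor. The covariance of a tensor product of independent centered vectors is the tensor product of their covariances. Hence
\[
\E\phi(\xi_b,b\in\cS)^2\le(ms^2)^k|\phi|^2 .
\]
In multi-index notation, $\phi(\zeta,\dots,\zeta)=\sum_{|\beta|=k}(k!/\beta!)\phi_\beta\zeta^\beta$. Its orthogonal projection on the Hermite polynomials of total degree $k$ is $s^k\sum_\beta(k!/\beta!)\phi_\beta H_\beta(\zeta/s)$, where $\E H_\beta(\zeta/s)^2=\beta!$. It follows that $\E\phi(\zeta,\dots,\zeta)^2\ge k!\,s^{2k}|\phi|^2$. Finally, $m!/(m-k)!\ge(m!)^{k/m}\ge(m/e)^k$. Together these give
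\begin{equation}\label{eq:comp}
\binom mk^{-1}\E\phi(\xi_b,b\in\cS)^2\le e^k\,\E\phi(\zeta,\dots,\zeta)^2 .
\end{equation}

\emph{Step 3: the forms on the diagonal.} Let $\mathcal T=\mathrm{Id}-\eta\HH_{\tilde\Gamma}$, so that $\|\mathcal T\|\le\gamma:=1-\eta/\kappa$. Set all arguments of $\Psi$ equal to $\xi=(X,G)$. This shows that $\phi_k(\xi,\dots,\xi)$ is the homogeneous part of degree $k$ of
\[
-\big\langle U,(\mathcal T-\eta\HH_X)^mA\big\rangle+\eta\sum_{j<m}\big\langle U,(\mathcal T-\eta\HH_X)^j\Pj G\big\rangle .
\]
Write $h=\|\HH_X\|$. By the binomial theorem and $m\ge K_0$, the part of degree $k$ of the first term is at most
\[
\binom mk\gamma^{m-k}(\eta h)^k\sqrt d\le\Big(1-\frac\eta{2\kappa}\Big)^m(2\kappa h)^k\sqrt d\le t^{-2}(2\kappa h)^k
\]
in absolute value. The second term has no constant part. For $k\ge1$, its part of degree $k$ is $\langle V_k(X),G\rangle$, where
\[
\fn{V_k(X)}\le\eta\sum_{j\ge k-1}\binom j{k-1}\gamma^{j-k+1}(\eta h)^{k-1}=\kappa^kh^{k-1}.
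\]

Now take $\xi=\zeta$, so that $X$ and $G$ are independent. For $1\le j\le m$, Proposition \ref{prop:width}(b) and $\log d\le m$ give $\E h^{2j}\le(C\epsilon)^j$. Thus, for $k\ge2$,
\[
\E\phi_k(\zeta,\dots,\zeta)^2\le2t^{-4}(C\epsilon)^k+2s^2\kappa^{2k}(C\epsilon)^{k-1}.
\]
As $\sigma^2\ge1/t$ and $\epsilon\le1$, \eqref{eq:comp} yields \eqref{eq:cs} for $k\ge2$.

For $k=0$ we have $|c_\emptyset|\le t^{-2}$. For $k=1$, $V_1=(\mathrm{Id}-\mathcal T^m)\HH_{\tilde\Gamma}^{-1}U$ satisfies $\fn{V_1-V}\le C(\gamma^m+\rho^{2g})\le Ct^{-2}$. Applying \eqref{eq:comp} to $\phi_1(\xi)-\langle V,G\rangle$ gives $m\E c_{\{b\}}^2\le Ct^{-4}$. Since $\sigma^2\epsilon\ge t^{-2}$, \eqref{eq:cs} holds in these two cases as well. The last assertions follow by summing over $k$, using $C\epsilon\le1/2$ and \eqref{eq:cov}. \hfill$\blacksquare$

\subsection{The Theorem and Its Corollaries}

\textit{Proof of Theorem \ref{thm:clt}.} The bounds on $v(U)$ follow from those on the spectra of $\HH$, $\Sigma$ and $\Gamma$. Let $\fn U=1$, and apply Lemma \ref{lem:key} with $m=K$. Then $\sigma^2=1/t$, and $\epsilon\le\delta$ by \eqref{eq:n}. Lemma \ref{lem:trunc} and Chebyshev's inequality give \eqref{eq:tail}.

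Next use Lemma \ref{lem:lin} with $Q=V/\fn V$. Outside an event of probability $C/(td)$,
\[
\sqrt t\,\langle U,\widehat A-A\rangle/\sqrt{v(U)}=\mathcal M'+r',
\]
where $\E r'^2\le C\delta$ and $\mathcal M'$ is within Kolmogorov distance $Ct^{-1/5}$ of $\mathcal N(0,1)$. We have $\PP(|r'|>\delta^{1/3})\le C\delta^{1/3}$, and $\Phi$ is Lipschitz. Since $\delta\ge t^{-1/2}$, this proves \eqref{eq:be}. For $\eta=1/C_0$ and $K=3K_0$, condition \eqref{eq:cond} implies $\delta\to0$. \hfill$\blacksquare$

\medskip
\textit{Proof of Corollary \ref{cor:wald}.} The matrices $\sqrt{2F}U_{ij}$ are orthonormal, and $v$ is a quadratic form with spectrum in $[C^{-1},C]$. Along subsequences, its restriction to the $P$ tested directions converges to a positive definite form. By Theorem \ref{thm:clt}, the Cram\'er--Wold theorem and polarization, it suffices to show that the jackknife variance $\widehat v$ in a direction $U$ of unit norm satisfies $\widehat v-v(U)\to0$ in probability.

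Let $w_b=\langle V,\tilde G_b\rangle$, and apply Lemma \ref{lem:key} with $m=K-1$. Up to a random term which does not depend on $b$,
\[
\langle U,\tilde\Delta_{\{1,\dots,K\}\setminus b}\rangle=-\frac{w_b}{K-1}-\sum_{\cS\ni b}c_\cS .
\]
We have $\binom Kk\big/\binom{K-1}k=K/(K-k)\le k+1$ for $k<K$. As in \citet{ES}, orthogonality and \eqref{eq:cs} then give
\[
\E\sum_b\Big(\sum_{\cS\ni b}c_\cS\Big)^2=\sum_\cS|\cS|\,\E c_\cS^2\le C\delta/t .
\]
By Lemma \ref{lem:trunc} and the triangle inequality,
\[
\sqrt{\widehat v}=\Big\{\frac t{K(K-1)}\sum_b(w_b-\bar w)^2\Big\}^{1/2}+o_P(1).
\]
Let $w_b^0$ be the mean of $z_\tau^\top V\tilde y_{\tau-1}$ over the $\ell p$ times of block $b$. As in Lemma \ref{lem:lin},
\[
\E(w_b-w_b^0)^2\le C\Big(\frac1{\ell(p-1)}-\frac1{\ell p}\Big)=o(K/t),
\]
so $w_b$ may be replaced with $w_b^0$. The variables $\sqrt{\ell p}\,w_b^0$ are independent and centered, with variance $v(U)+o(1)$. Their fourth moments are bounded, by Burkholder's inequality. Since $K\to\infty$ and $K\ell p/t\to1$, Chebyshev's inequality concludes. \hfill$\blacksquare$

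\medskip
\textit{Proof of Corollary \ref{cor:rec}.} Apply Lemma \ref{lem:key} with $m=K_0$. Then $\sigma^2=R/t$ and $\epsilon=(Rq+K)/t\le2/C_0$. For each edge and each group, $|\langle U_{ij},\tilde\Delta_J\rangle|$ exceeds $C\sqrt{R/(tF)}$ with probability at most $1/4$. The groups are independent, so by Hoeffding's inequality the median does so with probability at most $e^{-R/8}\le N^{-3}$. A union bound and Lemma \ref{lem:trunc} finish the proof. \hfill$\blacksquare$

\medskip
\textit{Proof of Remark \ref{rem:cost}.} Let $\mathcal T_b=\mathrm{Id}-\eta\HH_{\tilde S_b}$. If $t\ge Kq$, then \eqref{eq:cov} gives
\[
\E\fn{\mathcal T_bB}^2\le(\gamma^2+C\eta^2)\fn B^2\le\gamma\fn B^2 .
\]
For the ordering $1,\dots,K$, the truncated error in a unit direction $U$ is
\[
-\langle\mathcal T_1\cdots\mathcal T_KU,A\rangle+\eta\sum_b\langle\mathcal T_{b+1}\cdots\mathcal T_KU,\tilde G_b\rangle .
\]
The summands are martingale differences as $b$ decreases. The second moment is thus at most $2\gamma^Kd+C\eta^2K/\{t(1-\gamma)\}\le CK/t$, and likewise for every ordering. The average of $K^2$ random orderings therefore differs from the full average by $O_P((Kt)^{-1/2})$. Lemma \ref{lem:trunc}, which was proved for each ordering, removes the truncation. \hfill$\blacksquare$

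\section{Proof of Proposition \ref{prop:eff}}

Let $\fn U=1$ and $Q_*=\Sigma^{-1}V_*$. Then $\Pj(Q_*\Gamma)=U$ and $\tr(Q_*^\top\Sigma Q_*\Gamma)=v_*(U)\in[C^{-1},C]$. Write $\overline S_r,\overline G_r$ for the means of $S_b,G_b$ over $J_r$, and put $Q_r=\Omega(\GG_r+\lambda)^{-1}U$. The operators $\GG_r$ are self-adjoint and positive semi-definite, and
\begin{equation}\label{eq:one}
\langle U,\widehat A^*-A\rangle=\frac13\sum_r\Big[\langle Q_{r+2},\overline G_r\rangle
+\big\langle U-\Pj(Q_{r+2}\overline S_r),\Delta_{J_{r+1}}\big\rangle\Big].
\end{equation}
Replace $S_b,G_b,\Delta_J$ with their truncated versions throughout, keeping the same notation. All resolvents have norm at most $\lambda^{-1}\le t$. By the resolvent identity and Lemma \ref{lem:trunc}, the change in \eqref{eq:one} is at most $(td)^{CK}\rho^g\le(td)^{-2}$, with probability tending to one. The three groups and $\Omega$ are now independent. Conditioning on $\Omega$, we may treat it as deterministic with $\|\Omega-\Sigma^{-1}\|\to0$.

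Let $\GG(B)=\Pj(\Omega B\tilde\Gamma)$ and $V^\circ=(\GG+\lambda)^{-1}U$. Then $\fn{V^\circ-V_*}\to0$, and
\[
(\GG_r+\lambda)^{-1}U-V^\circ=(\GG_r+\lambda)^{-1}(\GG-\GG_r)V^\circ .
\]
By \eqref{eq:cov}, the right side has mean squared norm at most $C\lambda^{-2}q/t=C\lambda^2$. Hence $\fn{Q_r-Q_*}=o_P(1)$. Conditioning on $Q_{r+2}$ and using \eqref{eq:cov} again, we obtain
\[
\langle Q_{r+2}-Q_*,\overline G_r\rangle=o_P(t^{-1/2}),\qquad \fn{U-\Pj(Q_{r+2}\overline S_r)}=o_P(1).
\]
The last matrix is independent of group $r+1$. By Lemma \ref{lem:key} with $m=K/3$, the second term in \eqref{eq:one} is $o_P(t^{-1/2})$. So \eqref{eq:one} equals $K^{-1}\sum_b\langle Q_*,\tilde G_b\rangle+o_P(t^{-1/2})$, and Lemma \ref{lem:lin} gives the limit law.

Finally, for any $Q$ with $\Pj(Q\Gamma)=U$, Cauchy--Schwarz gives
\[
v_*(U)=\langle Q\Gamma,V_*\rangle\le\{\tr(Q^\top\Sigma Q\Gamma)\,v_*(U)\}^{1/2}.
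\]
Take $Q=U\Gamma^{-1}$ and $Q=V$ to compare with $v_0(U)$ and $v(U)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}

In this appendix $C$ is absolute, and $O(\cdot)$ and $o(\cdot)$ may depend on two fixed numbers $s,u\ge0$. Put $\omega=(2tF)^{-1/2}$.

A Gaussian model will be specified by $A$ and $\Gamma$, with $\Sigma=\Gamma-A\Gamma A$. Its auto-covariance at lag $k$ is $A^k\Gamma$. In every construction, $\|A\|+\|\Gamma-I\|\to0$ uniformly. Consequently the models belong to $\mathcal P$ for large $t$, and $w/t=(1+o(1))\omega^2$ for each choice of $w$. Also, $(y_0,\dots,y_t)$ has covariance $I+Y$ with $\|Y\|\to0$.

For mixtures $P_0,P_1$ of such models, write $\mathcal I=\int(dP_1/dP_0)^2dP_0$. Let $f_Y$ be the density of $\mathcal N(0,I+Y)$. For $\|Y\|,\|Y'\|<1$, Gaussian integration gives
\begin{equation}\label{eq:det}
\log\int\frac{f_Yf_{Y'}}{f_0}=-\frac12\log\det(I-YY')=\sum_{k\ge1}\frac{\tr\{(YY')^k\}}{2k}.
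\end{equation}
For $Y=Y'$, this is at most $\fn Y^2/\{2(1-\|Y\|^2)\}$.

\begin{lemma}\label{lem:mix}
Suppose that $tF/N\to\nu$ or $tN/F\to\nu$, with $\nu<\infty$. Let $P_0$ be the model with $A=0$, $\Gamma=I$ and no trend. For all $s,u\ge0$, there is a mixture $P_1$ of models with $a=(s+u)\omega$ such that
\[
\limsup\log\mathcal I\le s^2+\psi\big((1+u^2)\sqrt\nu\big),
\]
where $\psi:[0,\infty)\to[0,\infty)$ is an absolute increasing function.
\end{lemma}

\textit{Proof when $tF/N\to\nu$.} Let $e=(e_1+e_2)/\sqrt2$. Let $\theta\in\R^N$ have $\theta_1=\theta_2=0$, and other entries independent and uniform on $\{\pm(N-2)^{-1/2}\}$. Put $S=e\theta^\top+\theta e^\top$, so that $S^2=ee^\top+\theta\theta^\top$. Take $A=I_F\otimes A_0$ and $\Gamma=I_F\otimes\Gamma_0$, with
\[
A_0=s\omega E_{12}+\sqrt\omega\,S+2u\omega S^2,\qquad\Gamma_0=I-2u\sqrt\omega\,S .
\]
Then $A\in\KG$ and $a=(s+u)\omega$. The term $2u\omega S^2$ cancels at lag one:
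\[
A_0\Gamma_0=s\omega E_{12}+\sqrt\omega\,S+O(\omega^{3/2}),\qquad
A_0^2\Gamma_0=\omega S^2+O(\omega^{3/2}).
\]
Moreover, $\|A_0^k\Gamma_0\|\le2(2\sqrt\omega)^k$ for all $k$ when $t$ is large.

Given $\theta$, the features are independent copies of one process. Its covariance perturbation acts on the span of $(e_1,e_2,\theta)$ at each time. In this basis it is a matrix $Y$ of order $3(t+1)$ which does not depend on $\theta$. Let $\theta'$ be an independent copy, $r=\theta^\top\theta'$, and $D_r=I_{t+1}\otimes\operatorname{diag}(1,1,r)$. By \eqref{eq:det},
\[
\mathcal I=\E e^{\varphi(r)},\qquad \varphi(r)=F\sum_{k\ge1}\frac{\tr\{(YD_r)^{2k}\}}{2k}.
\]
Restriction to $(e_1,e_2)$ sends $S$ to $0$ and $S^2$ to $ee^\top$. Each nonzero lag appears at most $2t$ times in $Y$. Hence
\[
\varphi(0)\le(1+o(1))\frac F2\fn{D_0YD_0}^2\le tF\omega^2(2s^2+1+o(1))=s^2+\tfrac12+o(1).
\]
Differentiating termwise, for $|r|\le1$ and large $t$,
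\[
|\varphi'(r)|\le\frac{F\fn Y^2}{1-\|Y\|^2}\le C(1+u^2)tF\omega\le C(1+u^2)\sqrt{tF}.
\]
Since $\E e^{x|r|}\le2e^{x^2/(2(N-2))}$, we get $\limsup\log\mathcal I\le s^2+C+C(1+u^2)^2\nu$.

\medskip
\textit{Proof when $tN/F\to\nu$.} Let $Q$ be the adjacency matrix of a uniform perfect matching between the first $\lfloor F/2\rfloor$ features and the next $\lfloor F/2\rfloor$. Put $a=(s+u)\omega$, $\alpha=\omega^{1/2}N^{-1/4}$ and $h=u\omega^{1/2}N^{1/4}$. Take
\[
A=aI_F\otimes E_{12}+\alpha Q\otimes I_N,\qquad\Gamma=I-hQ\otimes E_{12}.
\]
Since $\omega\sqrt N\to0$, we have $h\to0$ and $a=o(\alpha)$. If $F$ is odd, the unmatched feature is independent of the others and its law does not depend on $Q$. It multiplies $\mathcal I$ by $\exp(O(ta^2))=1+o(1)$, and is left out from now on.

On the matched features $Q^2=I$, so $A^k\Gamma=I\otimes B_k^0+Q\otimes B_k^1$, where
\[
B_k^0\pm B_k^1=(aE_{12}\pm\alpha I_N)^k(I_N\mp hE_{12}).
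\]
In particular $B_0^0=I_N$, $B_0^1=-hE_{12}$ and $B_1^0=(a-\alpha h)E_{12}=s\omega E_{12}$. For large $t$, both $\fn{B_k^0}^2$ and $\fn{B_k^1}^2$ are at most $4N(2\alpha)^{2k}$. After reordering coordinates, the covariance perturbation is $Y_Q=I\otimes Y^0+Q\otimes Y^1$. Here $Y^0,Y^1$ are symmetric and do not depend on $Q$, and $\varepsilon:=\max(\|Y^0\|,\|Y^1\|)\to0$. Using $N\alpha^4=\omega^2$, we find
\[
\frac F2\fn{Y^0}^2\le s^2+C,\qquad
\beta:=\fn{Y^1}^2\le Ct(h^2+N\alpha^2)\le C(1+u^2)\sqrt{tN/F}.
\]

For an independent copy $Q'$, expand $\tr\{(Y_QY_{Q'})^k\}$ into $4^k$ terms.
\begin{itemize}
\item A term with at least two factors $Y^0$ is at most $F\fn{Y^0}^2\varepsilon^{2k-2}$ in absolute value. For $k=1$ there is one such term. Their total contribution to \eqref{eq:det} is therefore at most $s^2+C+o(1)$.
\item A term with exactly one factor $Y^0$ contains an odd number of matchings. Their product exchanges the two halves of the features, so its trace is zero.
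\item The remaining term is $\tr\{(QQ')^k\}\tr\{(Y^1)^{2k}\}$. Its second factor is at most $\beta\varepsilon^{2k-2}$. Its first factor is $2\sum_{l\mid k}lN_l$, where $N_l$ is the number of $l$-cycles of the uniform permutation which $QQ'$ induces on the first half.
\end{itemize}
It follows that
\[
\mathcal I\le e^{s^2+C+o(1)}\,\E\exp\Big(\sum_lc_lN_l\Big),\qquad c_l=2\beta\varepsilon^{2l-2}.
\]
Counting the choices of disjoint cycles gives the classical bound $\E\prod_l\binom{N_l}{k_l}\le\prod_ll^{-k_l}/k_l!$ \citep{AT}. Expanding each $e^{c_lN_l}=\{1+(e^{c_l}-1)\}^{N_l}$, we obtain
\[
\log\E\exp\Big(\sum_lc_lN_l\Big)\le\sum_l\frac{e^{c_l}-1}l=e^{2\beta}-1+o(1).
\]
This proves the lemma. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem \ref{thm:lower}(i).} Suppose that the uniform convergence holds. Let $P_0$ and $P_1$ be mixtures as above, with $a=0$ and $a=m\omega$ for a fixed $m$. Then $\widehat a/\omega$ tends in law to $\mathcal N(0,1)$ under $P_0$ and to $\mathcal N(m,1)$ under $P_1$. Apply $(\E_1f)^2\le\mathcal I\,\E_0f^2$ to $f=\min(e^{m\widehat a/\omega},R)$. Letting $t\to\infty$ and then $R\to\infty$ gives
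\begin{equation}\label{eq:need}
\liminf\log\mathcal I\ge m^2 .
\end{equation}
If $(q+M)/t\not\to0$, then along a subsequence one of $tF/N$, $tN/F$ and $t/M$ has a finite limit $\nu$. In the first two cases, Lemma \ref{lem:mix} with $u=1$ and \eqref{eq:need} give $(s+1)^2\le s^2+\psi(2\sqrt\nu)$. This is false for large $s$.

In the third case, let $\Pi$ be the orthogonal projection of $\R^{t+1}$ on the $M$-periodic sequences. Under both hypotheses, draw the trend from $\mathcal N(0,\Pi\otimes I_d)$ and take $\Gamma=I$. Let $A=0$ under $P_0$ and $A=\omega I_F\otimes E_{12}$ under $P_1$, so that $m=1$ and $\fn A^2=1/t$. Under $P_0$ the data have covariance $(I+\Pi)\otimes I_d$. Under $P_1$ one adds $T\otimes A$, where $T$ is the adjacency matrix of the path on $t+1$ points, and a remainder of Frobenius norm $O(\omega)$.

We have $(I+\Pi)^{-1}=I-\Pi/2$. The matrices $\Pi$ and $T^2$ have nonnegative entries, and the diagonal entries of $T^2$ are at least $1$. Therefore
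\[
\fn{(I+\Pi)^{-1/2}T(I+\Pi)^{-1/2}}^2\le\tr T^2-\tfrac12\tr(\Pi T^2)\le2t-\tfrac12\min(M,t+1).
\]
After whitening, \eqref{eq:det} gives $\log\mathcal I\le1-\min(M,t+1)/(4t)+o(1)$. This contradicts \eqref{eq:need}.

\medskip
\textit{Proof of Theorem \ref{thm:lower}(ii).} Every subsequence has a further subsequence along which Lemma \ref{lem:mix} applies with $\nu=0$. Take $s=0$ and $u=2\sqrt2\,x$, so that $u\omega/2=x/\sqrt{tF}$. For large $t$ we have $\mathcal I\le\mathcal I_0:=2e^{\psi(0)}$. Let $\pi$ be the supremum in the statement, and let $B=\{\widehat a\ge u\omega/2\}$. Then $P_0(B)\le\pi$ and $P_1(B)\ge1-\pi$. By Cauchy--Schwarz, $(1-\pi)^2\le\mathcal I_0\pi$, so $\pi\ge1/(\mathcal I_0+2)$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem[Arratia and Tavar\'e(1992)]{AT} Arratia, R., Tavar\'e, S., 1992. The cycle structure of random permutations. Ann. Probab. 20.
\bibitem[Cai and Guo(2017)]{CG} Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist. 45.
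\bibitem[Chang and Kuchibhotla(2026)]{CK} Chang, W., Kuchibhotla, A.K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem[Chen et al.(2021)]{CXY} Chen, R., Xiao, H., Yang, D., 2021. Autoregressive models for matrix-valued time series. J. Econometrics 222.
\bibitem[Deshpande et al.(2019)]{DJM} Deshpande, Y., Javanmard, A., Mehrabi, M., 2019. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.
\bibitem[Efron and Stein(1981)]{ES} Efron, B., Stein, C., 1981. The jackknife estimate of variance. Ann. Statist. 9.
\bibitem[Ghosh et al.(2025)]{GRC} Ghosh, D., Roy, S., Chakraborty, N., 2025. High-dimensional regularized additive matrix autoregressive model. arXiv:2506.01403.
\bibitem[Heyde and Brown(1970)]{HB} Heyde, C.C., Brown, B.M., 1970. On the departure from normality of a certain class of martingales. Ann. Math. Statist. 41.
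\bibitem[Jiang et al.(2021)]{JBM} Jiang, Y., Bigot, J., Maabout, S., 2021. Online graph topology learning from matrix-valued time series. arXiv:2107.08020.
\bibitem[Kong and Valiant(2018)]{KV} Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime. Advances in Neural Information Processing Systems 31.
\bibitem[Liu et al.(2017)]{LMNR} Liu, L., Mukherjee, R., Newey, W.K., Robins, J.M., 2017. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\bibitem[Liu et al.(2026)]{LLGL} Liu, N., Li, C., Gu, Y., Liu, L., 2026. Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
\bibitem[L\"utkepohl(2005)]{Lut} L\"utkepohl, H., 2005. New Introduction to Multiple Time Series Analysis. Springer.
\bibitem[Mikusheva and S{\o}lvsten(2023)]{MS} Mikusheva, A., S{\o}lvsten, M., 2023. Linear regression with weak exogeneity. arXiv:2308.08958.
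\bibitem[Nickell(1981)]{Nickell} Nickell, S., 1981. Biases in dynamic models with fixed effects. Econometrica 49.
\bibitem[Robins et al.(2008)]{RLTV} Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2.
\bibitem[Schick(1986)]{Schick} Schick, A., 1986. On asymptotically efficient estimation in semiparametric models. Ann. Statist. 14.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
\bibitem[Vu et al.(2025)]{VLV} Vu, M., Lokhov, A.Y., Vuffray, M., 2025. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337.
\bibitem[Zhang(2024)]{Zhang} Zhang, H.-F., 2024. Additive autoregressive models for matrix valued time series. J. Time Series Anal. 45.
\bibitem[Zheng and Cheng(2021)]{ZC} Zheng, Y., Cheng, G., 2021. Finite-time analysis of vector autoregressive models under linear restrictions. Biometrika 108.
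\bibitem[Zheng and Raskutti(2019)]{ZR} Zheng, L., Raskutti, G., 2019. Testing for high-dimensional network parameters in auto-regressive models. Electron. J. Stat. 13.
\end{thebibliography}

\end{document}
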